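\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Principal stratification with pairwise comparisons\\ without principal ignorability or monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal generalized causal effects, such as the probabilistic index among survivors, are usually identified through principal ignorability and monotonicity. The data can verify neither assumption. We develop inference that drops both, for every bounded contrast function, on any outcome space and with any covariates. The sharp bounds solve a nonconvex, infinite-dimensional program, which the duality arguments available for average effects do not cover. We construct a confidence bound that, in a randomized experiment, is uniformly valid whatever working model is used. With an accurate working model, it is within $O(n^{-1/2}\log^3n)$ of the sharp bound, without any smoothness, margin or uniqueness condition. At regular distributions, with nuisance errors of order $o(n^{-1/4})$, the same bound is semiparametrically efficient. We also show that nonconvexity has two unavoidable costs. A factor $(\log n)^{1/2}$ must be lost in the worst case, and for a standard two-endpoint win rule no polynomial-time method attains any polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
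\end{abstract}

\section{Introduction}

Many treatment effects are defined by comparing a treated unit with an independent control unit. When a binary intermediate variable $D$, such as survival or treatment receipt, precedes the outcome, the comparison can be confined to a principal stratum $S=\{D(1),D(0)\}$ (Frangakis and Rubin, 2002). For a contrast function $h$, this gives the \emph{principal generalized causal effect} (PGCE) of Chen and Li (2024),
\begin{equation}\label{eq:pgce}
\tau_h^s=\E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s].
\end{equation}
The class includes the probabilistic index and the win and loss probabilities for prioritized endpoints (Buyse, 2010; Pocock et al., 2012). Extending Jiang et al.\ (2022), Chen and Li obtained triply robust and efficient estimators of \eqref{eq:pgce} under monotonicity and a pairwise form of principal ignorability. Their sensitivity analyses replace these assumptions by a specified sensitivity function. This leaves open what the data alone say about $\tau_h^s$, and how precisely they say it.

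For average effects the answer is well developed. Sharp bounds are obtained by trimming (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Imai, 2008; Lee, 2009), and covariates tighten them (Semenova, 2025). Ji et al.\ (2023) used duality to obtain confidence bounds that remain valid under arbitrary misspecification in randomized experiments. Semenova et al.\ (2026) estimated the sharp bounds efficiently without monotonicity, and Chen et al.\ (2026) gave sensitivity bounds that connect principal ignorability to the worst case. In these problems the objective is linear in the latent distribution, or reduces to a few linear objectives, so the optimization separates across covariate values. For pairwise estimands, Mao (2024) studied the complier Mann--Whitney effect under monotonicity and the exclusion restriction. The polynomial programs of Duarte et al.\ (2024) allow nonlinear estimands but require discrete data.

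A general PGCE does not separate. Which treated outcomes should be trimmed depends on which control outcomes are trimmed, at all covariate values simultaneously. The resulting program can have many local maxima, and a bound obtained by linearizing at an estimated solution can be invalid. Without covariates, the problem resembles estimating a dense quadratic program from a random subsample, for which the rate $n^{-1/2}$ was recently established (Bender and Krauthgamer, 2026; Bei and Wu, 2026). With continuous covariates there is also a trimming constraint at every covariate value, which can only be learned through a working model that may be wrong.

This article makes four contributions. First, we characterize the identified set of every bounded PGCE, with or without monotonicity (Theorem~\ref{thm:id}). Second, we estimate its endpoints at a nearly parametric rate, up to a bias from the working model, with constants that do not depend on the contrast, the outcome space or the covariates. In a randomized experiment that bias can only widen the interval (Theorem~\ref{thm:rate}). Third, we construct one confidence bound that is valid under arbitrary misspecification and efficient at regular distributions (Theorems~\ref{thm:valid} and~\ref{thm:eff}). Thus the main guarantees known for linear bounds survive the loss of convexity. Fourth, we determine two guarantees that do not survive: the exact rate $n^{-1/2}$ in the worst case, and polynomial running time (Theorems~\ref{thm:log} and~\ref{thm:hard}). All proofs are in the Supplement.

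\section{Notation, estimands and assumptions}

We observe independent copies of $O=(X,Z,D,Y)\sim P$, where $X$ is a covariate, $Z\in\{0,1\}$ is the assignment, $D=D(Z)\in\{0,1\}$ and $Y=Y(Z)\in\cY$. The covariate and outcome spaces are arbitrary standard Borel spaces. Write $\pi(x)=\pi_1(x)=1-\pi_0(x)=\Pb(Z=1\mid X=x)$.

\subsection{Principal generalized causal effects}

Fix a stratum $s=s_1s_0$ and a measurable contrast $h:\cY^2\to[-1,1]$. Call a unit \emph{eligible} under assignment $z$ if $A(z)=1\{D(z)=s_z\}$ equals one, and let $A=A(Z)$. A unit belongs to stratum $s$ exactly when it is eligible under both assignments. Only outcomes of eligible units are used, so truncation by death is allowed.

\begin{example}[\emph{Survivor probabilistic index}]
Let $D$ indicate survival, $s=11$ and $h(y,y')=1(y\ge y')$. Under monotonicity only the treated arm is trimmed, and the problem is linear. Without monotonicity both arms are trimmed, by an unknown amount that varies with $X$, and the objective is a ratio of quadratic forms.
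\end{example}

\begin{example}[\emph{Win probability with a margin}]\label{ex:win}
Let $\cY=\mathbb R^2$, with a first endpoint that decides the comparison only if the difference exceeds one:
\[
h(y,y')=1(y_1>y_1'+1)+1(|y_1-y_1'|\le1,\ y_2>y_2').
\]
Suppose eligible treated outcomes equal $(2,0)$ or $(1,2)$, and eligible control outcomes equal $(0,3)$ or $(1,1)$, in each arm with probabilities $0.6$ and $0.4$. Suppose the stratum is half of each eligible group. If it gives probabilities $u,u'\in[0.2,1]$ to the first values, then $\tau_h^s=uu'+(1-u)(1-u')$. The sharp upper bound is $1$. However, $(0.2,0.2)$ is a local maximum, and the exact linear bound computed there is $0.68$.
\end{example}

\subsection{Identification assumptions}

Let $\nu_z(\cdot\mid x)=\Pb(A=1,Y\in\cdot\mid Z=z,X=x)$, with total mass $a_z(x)$, and let $\nu_z=\E\nu_z(\cdot\mid X)$. Monotonicity, $D(1)\ge D(0)$, is optional. Table~\ref{tab} lists the four cases that we treat together. In each, put
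\[
\ell(x)=b_1a_1(x)+b_0a_0(x)-b_1b_0 .
\]
This is the principal score $e(x)=\Pb(S=s\mid X=x)$ under monotonicity, and its Fr\'echet lower bound otherwise. Fix a known $\eps\in(0,1/2]$, and put $L=20\eps^{-3}$ and $B=2L$.

\begin{table}[ht]\centering
\caption{The four cases. The threshold set $\cT$ is used in Section~\ref{sec:lin}.}\label{tab}
\begin{tabular}{lcccl}\toprule
Monotonicity & $s$ & $(b_1,b_0)$ & Constraint & $\cT$\\\midrule
not assumed & any & $(1,1)$ & $e\ge\ell$ & $\{t\in[-B,B]^2:t_1+t_0\le0\}$\\
assumed & $10$ & $(1,1)$ & $e=\ell$ & $[-B,B]^2$\\
assumed & $11$ & $(0,1)$ & $e=\ell$ & $[-B,B]\times\{-B\}$\\
assumed & $00$ & $(1,0)$ & $e=\ell$ & $\{-B\}\times[-B,B]$\\\bottomrule
\end{tabular}\end{table}

\begin{assumption}[\emph{Treatment ignorability and overlap}]\label{a1}
$Z$ is independent of $\{D(1),D(0),Y(1),Y(0)\}$ given $X$, and $\eps\le\pi(X)\le1-\eps$.
\end{assumption}

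\begin{assumption}[\emph{Nonempty stratum}]\label{a2}
$\E\max\{\ell(X),0\}\ge\eps$.
\end{assumption}

Assumption~\ref{a1} holds by design in a randomized experiment. Assumption~\ref{a2} concerns only the observed distribution, and ensures that \eqref{eq:pgce} is defined. It allows the principal score to vanish at some covariate values. We assume no principal ignorability and no exclusion restriction.

\section{Nonparametric partial identification}

\subsection{Identification of the sharp bounds}

Measures and functions on $\cY$ come in pairs, one for each arm. For a pair of signed measures $m=(m_1,m_0)$ and a pair of functions $f=(f_1,f_0)$, write $\ip mf=\sum_z\int f_z\,\rmd m_z$, $\|m\|_1=\sum_z|m_z|(\cY)$ and $\|f\|_\infty=\max_z\sup|f_z|$. Define the pair of functions
\[
Hm=\Big(\int h(\cdot,y)\,\rmd m_0(y),\ \int h(y,\cdot)\,\rmd m_1(y)\Big).
\]
For nonnegative $m$, let $e_z(m)=\max\{m_z(\cY),\eps/2\}$ and
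\[
\tau(m)=\frac{\iint h\,\rmd m_1\rmd m_0}{e_1(m)e_0(m)},\qquad
f^m_z=\frac{(Hm)_z}{e_1(m)e_0(m)}-\frac{\tau(m)}{e_z(m)} .
\]
When both masses exceed $\eps/2$, $f^m$ is the gradient of $\tau$ at $m$ and $\ip m{f^m}=0$.

Let $\cW$ consist of the measurable weights $w_z(x,y)\in[0,1]$, $z=0,1$, for which the two integrals $\int w_z(x,y)\,\nu_z(\rmd y\mid x)$ have a common value $e_w(x)$ that obeys the constraint in Table~\ref{tab} almost surely. Put $m_z^w(\rmd y)=\E\{w_z(X,y)\nu_z(\rmd y\mid X)\}$ and $\cK=\{m^w:w\in\cW\}$.

\begin{theorem}[\emph{Identified set}]\label{thm:id}
Under Assumptions~\ref{a1} and~\ref{a2}, the identified set of $\tau_h^s$ is $[\tau_L,\tau_U]$, where $\tau_L=\min_{m\in\cK}\tau(m)$ and $\tau_U=\max_{m\in\cK}\tau(m)$.
\end{theorem}

Replacing $h$ by $-h$ exchanges the endpoints up to sign, so we discuss only $\tau_U$. Throughout, $m^*=m^{w^*}$ denotes a maximizer and $f^*=f^{m^*}$.

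\subsection{Linear bounds and trimming thresholds}\label{sec:lin}

Although $\tau$ is not concave, the set $\cK$ is convex. It is therefore described by the linear bounds $\Psi(f)=\max_{m\in\cK}\ip mf$. For $\|f\|_\infty\le B$ and $t=(t_1,t_0)\in\cT$, define
\[
\Lambda_x(f,t)=(t_1+t_0)\ell(x)+\sum_z\int(f_z-t_z)_+\,\rmd\nu_z(\cdot\mid x).
\]
With $\inf\emptyset=\infty$, let
\begin{align*}
q_z&=B\wedge\inf\{u\ge-B:\nu_z(f_z>u\mid x)\le\ell(x)\},\\
q_*&=\inf\{u\ge-B:\nu_1(f_1>u\mid x)\le\nu_0(f_0\ge-u\mid x)\}.
\end{align*}
The \emph{trimming threshold} is $t_f(x)=(q_1,q_0)$ under monotonicity, and $t_f(x)=(q_1\wedge q_*,\,q_0\wedge(-q_*))$ otherwise.

\begin{lemma}\label{lem:dual}
(a) The threshold $t_f(x)$ minimizes $\Lambda_x(f,\cdot)$ over $\cT$. If $|f_z-f_z'|\le u$ almost everywhere under $\nu_z(\cdot\mid x)$ for both $z$, then $t_f(x)$ and $t_{f'}(x)$ differ by at most $u$ in each coordinate. Both statements hold for arbitrary sub-probability kernels in place of $\nu_z$.

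(b) $\Psi(f)=\E\Lambda_X\{f,t_f(X)\}\le\E\Lambda_X\{f,t(X)\}$ for every measurable $t(\cdot)$ with values in $\cT$.
\end{lemma}

Part (b) is the duality for trimmed means of Rockafellar and Uryasev (2000), used in this setting by Ji et al.\ (2023) and Semenova et al.\ (2026). The Lipschitz property in (a) needs no density condition. It will allow us to estimate infinitely many linear bounds at once.

\section{Doubly valid and efficient estimators}

\subsection{Working models and debiased scores}

A \emph{working model} consists of a propensity score $\widehat\pi\in[\eps,1-\eps]$ and sub-probability kernels $\widehat\nu_z(\cdot\mid x)$. It is fitted by any method on separate data, on which we condition. Its errors are measured by
\[
\Delta(x)=\sum_z|\widehat\nu_z-\nu_z|(\cY\mid x),\qquad
\Pi=\|\widehat\pi-\pi\|_2\,(\|\Delta\|_2+n^{-1/2}),
\]
where $\|\cdot\|_2$ is the $L_2(P)$ norm. In a randomized experiment we take $\widehat\pi=\pi$, so that $\Pi=0$.

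The remaining data form an \emph{evaluation sample} of size $n$, with empirical measure $P_n$, and a smaller \emph{reference sample} $O_1,\dots,O_k$ with $k=\lceil n/\log n\rceil$. For each unit and each $z$, simulate $n$ outcomes from the normalized kernel $\widehat\nu_z(\cdot\mid X)$, and regard them as part of $X$. Let $\widetilde\nu_z(\cdot\mid X)$ be their empirical distribution, scaled to the mass of $\widehat\nu_z(\cdot\mid X)$. Let $\widetilde\Lambda_X$ and $\widehat t_f(X)$ be the objects of Section~\ref{sec:lin} computed from $\widetilde\nu$. With $t=\widehat t_f(X)$ and $\xi_z(y)=b_z(t_1+t_0)+\{f_z(y)-t_z\}_+$, the debiased score for $\Psi(f)$ is
\begin{equation}\label{eq:score}
\phi_f(O)=\frac{A\,\xi_Z(Y)-\int\xi_Z\,\rmd\widetilde\nu_Z(\cdot\mid X)}{\widehat\pi_Z(X)}+\widetilde\Lambda_X(f,t).
\end{equation}
Up to $O(\Pi)$, its mean exceeds $\Psi(f)$ by $R_f=\E\Lambda_X\{f,\widehat t_f(X)\}-\Psi(f)\ge0$.

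Let $\cY_k$ be the set of eligible observed outcomes and simulated outcomes in the reference sample. The \emph{dictionary} $\cD$ consists of the pairs of functions
\[
(1,0),\quad(0,1),\quad(h(\cdot,y),0),\quad(0,h(y,\cdot)),\qquad y\in\cY_k .
\]
For $g$ in its span, let $\|g\|_\cD$ be the smallest $\ell_1$ norm of a coefficient vector representing $g$. Put $\cF=\{f:\|f\|_\cD\le B\}$ and $R=\sup_{f\in\cF}R_f$.

A \emph{candidate} is a vector of weights $0\le v(i)\le A_i/\eps$ on the reference sample. We identify it with the pair of measures $v_z=k^{-1}\sum_{i:Z_i=z}v(i)\delta_{Y_i}$, and write $\cV$ for the set of candidates. Then $\tau(v)$ is a normalized, weighted two-sample U-statistic.

\subsection{A doubly valid estimator}

Define
\begin{equation}\label{eq:est}
J(v,f)=\tau(v)+\{P_n\phi_f-\ip vf\},\qquad
\widehat\tau_U=\max_{v\in\cV}\ \min_{\|g\|_\cD\le L}J(v,f^v+g).
\end{equation}
At $g=0$, $J$ is the one-step estimator obtained by linearizing at $v$. The maximum over $v$ protects against choosing the wrong local solution. The minimum over $g$ acts as an exact penalty: a candidate far from $\cK$ violates some linear bound by more than it gains in $\tau(v)$.

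Let $r_n=n^{-1/2}\log^2n$. The letter $C$ denotes constants that depend only on $\eps$, and on the level $\alpha$ where one is present.

\begin{theorem}[\emph{Double validity and near root-$n$ sharpness}]\label{thm:rate}
Under Assumptions~\ref{a1} and~\ref{a2}, for every contrast $h$ and every working model, with probability at least $1-C/n$,
\[
-C(r_n+\Pi)\ \le\ \widehat\tau_U-\tau_U\ \le\ R+C(r_n+\Pi).
\]
Moreover, $R\le C(\|\Delta\|_2+n^{-1/2})$.
\end{theorem}

Thus $\widehat\tau_U$ is asymptotically a valid upper bound if either the propensity score or the kernels are consistently estimated. This is double validity in the sense of Dorn et al.\ (2025). The theorem allows atoms, multiple maximizers, and discontinuous or nontransitive contrasts of unlimited complexity. If $\|\Delta\|_2=O(n^{-1/2})$, as with a correct regular parametric model, the error is $O(r_n)$.

\begin{remark}\label{rem:finite}
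If $X$ takes $M$ values, one may take $\widehat\nu_z$ to be the empirical kernels of $n$ further observations. Then $R=O_p\{(M\log n/n)^{1/2}\}$. In a randomized experiment with $M$ fixed, the sharp bound is therefore estimable at rate $r_n$ with no model at all, on any outcome space.
\end{remark}

\subsection{Confidence bounds}

We modify \eqref{eq:est} in two ways to obtain inference with a normal critical value. First, we charge $\delta_n=n^{-1/2}\log^3n$ per unit of distance from the candidate's own gradient. Second, we retain only candidates that approximately balance their own thresholds, in the spirit of quantile balancing (Dorn and Guo, 2023). Let $\widehat\omega_i=A_i/\widehat\pi_{Z_i}(X_i)$ and
\[
I(v,t)=\frac1k\sum_{i=1}^k\Big[v(i)\,t_{Z_i}(X_i)-\{t_1(X_i)+t_0(X_i)\}(b_{Z_i}\widehat\omega_i-b_1b_0)\Big].
\]
Let $\cV'$ be the set of $v\in\cV$ such that
\begin{equation}\label{eq:bal}
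\frac1k\sum_{i=1}^k\{v(i)-\widehat\omega_i\}_+\le n^{-1/8},\qquad I(v,\widehat t_{f^v})\le n^{-1/8}.
\end{equation}
Let $\widehat\sigma(f)$ be the standard deviation of $\phi_f$ under $P_n$, and let $\Phi$ be the standard normal distribution function. For $\alpha\in(0,1/2]$, define
\begin{align*}
\Xi(v)&=\min_{\|g\|_\cD\le L}\{J(v,f^v+g)+\delta_n\|g\|_\cD\},\\
\widehat U&=\max_{v\in\cV'}\Big\{\Xi(v)+\frac{\Phi^{-1}(1-\alpha)\,\widehat\sigma(f^v)+1/\log n}{n^{1/2}}\Big\},
\end{align*}
with $\widehat U=\widehat\tau_U$ if $\cV'$ is empty.

\begin{theorem}[\emph{Validity under arbitrary misspecification}]\label{thm:valid}
Under Assumptions~\ref{a1} and~\ref{a2}, suppose $\|\widehat\pi-\pi\|_2\le n^{-1/4}$. Then, uniformly over $P$, $h$ and the working model,
\[
\Pb(\widehat U+C\Pi\ge\tau_U)\ge1-\alpha-o(1),\qquad
\Pb\{\widehat U\le\tau_U+R+C(\delta_n+\Pi)\}\ge1-C/n .
\]
In particular, in a randomized experiment $\widehat U$ is a uniformly asymptotically valid upper confidence bound for $\tau_U$, whatever the kernels $\widehat\nu_z$.
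\end{theorem}

\begin{remark}
The win ratio equals $r$ when the PGCE with contrast $(h_{\rm win}-rh_{\rm loss})/(1+r)$ is zero. In a randomized experiment, the values of $r$ for which the lower and upper confidence bounds enclose zero thus form a confidence set of asymptotic level at least $1-2\alpha$.
\end{remark}

\subsection{The efficient influence function for the sharp bound}

We next show that these protections cost nothing to first order at regular distributions. Write $t^*=t_{f^*}$.

\begin{assumption}[\emph{Regularity}]\label{a3}
For some $c>0$ and almost every $x$:
\begin{itemize}
\item[(a)] $\tau_U-\tau(m)\ge c\|m-m^*\|_1^2$ for all $m\in\cK$;
\item[(b)] $\nu_z(|f_z^*-u'|\le u\mid x)\le u/c$ for $z=0,1$, all $u>0$ and all $|u'-t_z^*(x)|\le c$;
\item[(c)] $\Lambda_x(f^*,t)-\Lambda_x\{f^*,t^*(x)\}\ge c|t-t^*(x)|^2$ for all $t\in\cT$.
\end{itemize}
If monotonicity is assumed, then also $\E(D\mid Z=1,x)-\E(D\mid Z=0,x)\ge c$.
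\end{assumption}

Condition (a) says that the global maximizer is unique and nondegenerate. It permits other local maxima. Conditions (b) and (c) hold when the conditional density of $f_z^*(Y)$ is bounded above and below near each threshold not fixed by $\cT$. The last condition keeps $P$ in the interior of the monotone model. With $\xi_z^*$ denoting $\xi_z$ at $(f^*,t^*(X))$, let
\[
\varphi(O)=\frac{A\,\xi_Z^*(Y)-\int\xi_Z^*\,\rmd\nu_Z(\cdot\mid X)}{\pi_Z(X)}+\Lambda_X\{f^*,t^*(X)\}.
\]

\begin{theorem}[\emph{Nonparametric efficiency}]\label{thm:eff}
Fix $P$ and $h$ satisfying Assumptions~\ref{a1}--\ref{a3}.
\begin{itemize}
\item[(a)] The sharp bound $\tau_U$ is pathwise differentiable, with efficient influence function $\varphi$.
\item[(b)] If the working models satisfy $\|\widehat\pi-\pi\|_2\le n^{-1/4}$ and $\|\Delta\|_2=o(n^{-1/4})$, then
\[
\widehat U=\tau_U+P_n\varphi+n^{-1/2}\,\Phi^{-1}(1-\alpha)\|\varphi\|_2+o_p(n^{-1/2}).
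\]
\end{itemize}
\end{theorem}

So $\widehat U$ is equivalent to the oracle Wald bound, and $\alpha=1/2$ gives an efficient point estimator. The reference sample is a vanishing fraction of the data, so it causes no loss of efficiency. The same is true of the training sample if the stated rates are reached with $o(n)$ observations.

\section{Limits on what can be achieved}

\subsection{A logarithmic factor is necessary}

For a linear estimand one dual score suffices, and an exact working model gives a valid bound with excess $O_p(n^{-1/2})$ (Ji et al., 2023). This fails for pairwise estimands.

\begin{theorem}[\emph{Statistical cost of nonconvexity}]\label{thm:log}
Assume monotonicity, and let $s=10$, $\pi=1/2$ and $\eps=1/3$. For each large $n$ there are a contrast $h$ and distributions $P^0,P^1,\dots,P^M$ satisfying Assumptions~\ref{a1} and~\ref{a2} with the following property. If a statistic $U$ of $n$ observations is an upper confidence bound for $\tau_U$ of level $1-\alpha$ under each of them, then
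\[
P^0\Big\{U\ge\tau_U(P^0)+\tfrac14(\log n/n)^{1/2}\Big\}\ge1-\alpha-o(1).
\]
\end{theorem}

The statistic may use $P^0$ as its working model. The rates in Theorems~\ref{thm:rate} and~\ref{thm:valid} are therefore optimal up to the power of the logarithm, and Theorem~\ref{thm:eff}(b) cannot extend to all contrasts and distributions uniformly.

\subsection{A gap between statistical and computational rates}

For an ordinal outcome with $Q$ levels, \eqref{eq:est} depends on $v$ and $g$ through $2Q$ numbers each, so grid search takes polynomial time for fixed $Q$. With two continuous endpoints the situation changes.

\begin{theorem}[\emph{Computational cost of nonconvexity}]\label{thm:hard}
Let $h$ be the win rule of Example~\ref{ex:win}, $\pi=1/2$ and $\eps=1/3$. Take either $s=10$ with monotonicity, or any $s$ without it. Suppose a randomized algorithm receives $n$ observations from a finitely supported $P$ satisfying Assumptions~\ref{a1} and~\ref{a2}, together with a table of $P$ in rational numbers. Suppose it runs in time polynomial in its input and, for fixed $C,\beta>0$ and all such $P$, returns $\tau_U$ to within $Cn^{-\beta}$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
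\end{theorem}

On the same inputs, $\widehat\tau_U$ has error $O(r_n)$. If the margin is removed, the rule becomes a total order, and under monotonicity trimming each arm by rank gives the sharp bound. The margin alone therefore turns a sorting problem into an NP-hard one.

\section{Discussion}

Principal ignorability and monotonicity are not needed for valid and nearly root-$n$ sharp inference on the identified set of a bounded PGCE, nor for efficiency at regular distributions. The proofs rest on two facts. Trimming thresholds are Lipschitz in the function being trimmed. And the comparisons with one sample of outcomes determine the estimand to nearly root-$n$ accuracy, however complicated the contrast is.

Several limitations remain. The constants $L$ and $\delta_n$ and the tolerances in \eqref{eq:bal} were chosen for the proofs. They will be conservative at moderate sample sizes, and we report no numerical study. The exact power of $\log n$ in the worst-case rate lies between $1/2$ and $2$ and is not determined here. Finally, Theorem~\ref{thm:hard} is a worst-case statement, and it would be useful to know which clinical win rules admit fast exact algorithms.

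\section*{Supplement}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of Theorem~\ref{thm:id} and Lemma~\ref{lem:dual}}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Given a full-data distribution, put $w_z(x,y)=\Pb\{S=s\mid X=x,A(z)=1,Y(z)=y\}$. By Assumption~\ref{a1}, $w_z\nu_z(\cdot\mid x)$ is the conditional distribution of $Y(z)$ restricted to the event $S=s$, so it has mass $e(x)$. The values $11,10,01,00$ of $\{A(1),A(0)\}$ have conditional probabilities
\[
e,\quad a_1-e,\quad a_0-e,\quad 1-a_1-a_0+e .
\]
Without monotonicity, nonnegativity of the last is the constraint $e\ge\ell$. With monotonicity, vanishing of the cell that corresponds to $S=01$ is the constraint $e=\ell$. Hence $w\in\cW$. Both masses of $m^w$ are at least $\eps$, and $\tau_h^s=\tau(m^w)$.

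Conversely, let $w\in\cW$. Given $X$, draw $\{A(1),A(0)\}$ from the four probabilities above with $e=e_w$. Then draw the two outcomes independently. Take $Y(z)$ from normalized $w_z\nu_z(\cdot\mid X)$ if $S=s$, from normalized $(1-w_z)\nu_z(\cdot\mid X)$ if $A(z)=1$ and $S\ne s$, and from the observed distribution of ineligible units otherwise. Draw $Z$ independently from $\pi(X)$. This reproduces $P$ and gives $\tau_h^s=\tau(m^w)$.

Finally, $\cW$ is convex and weakly compact in $L_2$. The map $w\mapsto\tau(m^w)$ is weakly continuous on $\cW$, because the bounded kernel $h$ defines a compact operator. Its image is therefore a compact interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) Let $\lambda_z(u)=u\ell+\int(f_z-u)_+\rmd\nu_z(\cdot\mid x)$ on $[-B,B]$, and $\lambda_z=\infty$ elsewhere. Right derivatives show that $q_z$ minimizes $\lambda_z$ and that $q_*$ minimizes $\lambda_1(u)+\lambda_0(-u)$. Since $q_z=-B$ when $\ell=a_z$, this settles the monotone cases.

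In the remaining case $t_f\in\cT$, and there is $\gamma\in\partial\lambda_1(q_*)\cap\partial\lambda_0(-q_*)$. If $\gamma>0$, then $q_1\le q_*$ and $q_0\le-q_*$, so $t_f$ is the unconstrained minimizer. If $\gamma\le0$, then for $t\in\cT$,
\[
\Lambda_x(f,t)\ge\Lambda_x\{f,(q_*,-q_*)\}+\gamma(t_1+t_0)\ge\Lambda_x(f,t_f).
\]
For the Lipschitz claim, if $u'$ satisfies the condition defining $q_z$ or $q_*$ for $f$, then $u'+u$ satisfies it for $f'$. The claim follows by symmetry.

(b) For $w\in\cW$ and any $t(\cdot)$ with values in $\cT$,
\begin{equation}\label{eq:slack}
\begin{split}
\E\Lambda_X(f,t)-\ip{m^w}f={}&\sum_z\E\int\{(f_z-t_z)_+-w_z(f_z-t_z)\}\,\rmd\nu_z(\cdot\mid X)\\
&+\E\{(t_1+t_0)(\ell-e_w)\},
\end{split}
\end{equation}
and both terms are nonnegative. For equality, fix $x$ and let $G_z(e)=\min_{|u|\le B}\{ue+\int(f_z-u)_+\rmd\nu_z(\cdot\mid x)\}$. For $0\le e\le a_z$, the Neyman--Pearson lemma shows that $G_z(e)$ is the largest value of $\int w_zf_z\,\rmd\nu_z(\cdot\mid x)$ among weights of mass $e$. Taking $e=\ell$ settles the monotone cases.

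Otherwise, note that $G_z$ is $B$-Lipschitz, with slope $B$ for $e<0$ and slope $-B$ for $e>a_z$. So the maximum of $G_1+G_0$ over $[\max(\ell,0),\min_za_z]$ equals its supremum over $e\ge\ell$. By the minimax theorem (Sion, 1958), this is $\min_{t\in\cT}\Lambda_x(f,t)$. The smallest maximizing $e(x)$ and its Neyman--Pearson weights give a measurable optimizer.
\end{proof}

\section{Three auxiliary lemmas}

We take $n$ larger than a constant depending on $\eps$. The simulated outcomes are independent of $(Z,A,Y)$ given the original covariate, so \eqref{eq:slack} also holds for thresholds that depend on them. Expectations involving a random $f$ are over a new observation, with $f$ held fixed. Define
\[
\omega_i=A_i/\pi_{Z_i}(X_i),\qquad v^*(i)=\omega_iw^*_{Z_i}(X_i,Y_i),\qquad N(\chi)=\max_{d\in\cD}|\ip\chi d|,
\]
and $\|f\|_\nu^2=\sum_z\int f_z^2\,\rmd\nu_z$. Then $v^*\in\cV$ and $|\cD|\le8n^2$. Also $N(\chi)\le\|\chi\|_1$, $\|g\|_\infty\le\|g\|_\cD$ and $|\ip\chi g|\le N(\chi)\|g\|_\cD$, and $|H\chi|\le N(\chi)$ on $\cY_k$. Directly from the definition of $f^v$,
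\begin{equation}\label{eq:grad}
\|f^v\|_\cD\le8/\eps,\qquad\|f^v-f^{v'}\|_\cD\le C\|v-v'\|_1\qquad(v,v'\in\cV).
\end{equation}

\begin{lemma}[\emph{Bias}]\label{lem:bias}
For $\|f\|_\infty\le B$, let $\Delta_f(X)=\sum_z\sup_{u\in\mathbb R}|(\widetilde\nu_z-\nu_z)(f_z>u\mid X)|$. Then
\[
\|\Delta_f\|_2\le\|\Delta\|_2+Cn^{-1/2},\qquad|P\phi_f-\Psi(f)-R_f|\le C\Pi,\qquad R_f\le C\E(\Delta_f|\widehat t_f-t_f|).
\]
\end{lemma}

\begin{proof}
The first bound follows from the Dvoretzky--Kiefer--Wolfowitz inequality for the simulated outcomes. Conditioning on $X$ in \eqref{eq:score} gives
\[
P\phi_f=\E\Lambda_X(f,\widehat t_f)+\sum_z\E\Big\{\Big(\frac{\pi_z}{\widehat\pi_z}-1\Big)\int\xi_z\,\rmd(\nu_z-\widetilde\nu_z)(\cdot\mid X)\Big\},
\]
and the integral is at most $4B\Delta_f$ in absolute value. This proves the second bound. Since $\widehat t_f$ minimizes $\widetilde\Lambda_X(f,\cdot)$, the difference $\Lambda_X(f,\widehat t_f)-\Lambda_X(f,t_f)$ is at most the corresponding increment of $\Lambda_X-\widetilde\Lambda_X$. The partial derivatives of $\Lambda_X-\widetilde\Lambda_X$ in $t$ are bounded by $2\Delta_f$, which proves the third.
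\end{proof}

\begin{lemma}[\emph{Uniform deviations}]\label{lem:dev}
With probability at least $1-C/n$, we have $|(P_n-P)\phi_{f^{v^*}}|\le Cr_n$ and
\[
|(P_n-P)(\phi_f-\phi_{f^{v^*}})|\le Cr_n(\|f-f^{v^*}\|_\cD+1/n)\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
Condition on the reference sample. The first claim is Hoeffding's inequality. By Lemma~\ref{lem:dual}(a), $\phi_f(O)$ is a $C$-Lipschitz function, in the maximum norm, of the values of $f$ at the unit's observed and simulated outcomes. Over the evaluation sample there are at most $3n^2$ such values.

We cover the ball $\|f-f^{v^*}\|_\cD\le\varrho$ by Maurey's method (Pisier, 1981). Each $g$ with $\|g\|_\cD\le\varrho$ is the mean of a random element of $\{0\}\cup\pm\varrho\cD$. For $0<u\le1$, take $j=\lceil Cu^{-2}\log n\rceil$ independent copies. By Hoeffding's inequality and a union bound, their average is, with positive probability, within $\varrho u$ of $g$ at all the relevant values. There are at most $(17n^2)^j$ possible averages.

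The corresponding class of scores therefore has empirical entropy at most $Cu^{-2}\log^2n$ at scale $C\varrho u$. Symmetrization and Dudley's integral, truncated at $u=n^{-1/2}$, bound the expected supremum by $C\varrho r_n$. The bounded differences inequality adds $C\varrho(\log n/n)^{1/2}$, except with probability $n^{-2}$. A union bound over dyadic $\varrho$ from $1/n$ to $4B$ completes the proof.
\end{proof}

The next lemma uses Theorem~1 of Srebro et al.\ (2010) in the following form. Consider a nonnegative loss with a 2-Lipschitz derivative, bounded by $b$, and a class with worst-case Rademacher complexity $\mathcal R_j$ on $j$ points. With probability at least $1-\eta$ over $j$ independent observations, every member of the class with zero empirical loss has expected loss at most $K\{\mathcal R_j^2\log^3j+b\log(1/\eta)/j\}$, where $K$ is an absolute constant.

\begin{lemma}[\emph{Transfer from the dictionary}]\label{lem:tr}
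With probability at least $1-C/n$, we have $N(v^*-m^*)\le Cr_n$, and for all $p,p'$ in the convex hull of $\cK\cup\cV$, with $N=N(p-p')$:
\begin{itemize}
\item[(a)] $|\tau(p)-\tau(p')|\le16\eps^{-3}N+Cr_n$;
\item[(b)] $|f^p-f^{p'}|\le C(N+r_n)$ on $\cY_k$, and $|f^p-f^{p'}|\le CN+\zeta$ everywhere, for some pair $\zeta\ge0$ with $\|\zeta\|_\nu\le Cr_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an element $d$ of $\cD$, and condition on the unit that generated it, if any. Apart from that unit's term, $\ip{v^*}d$ is an average of bounded independent terms with mean $\ip{m^*}d$. Hoeffding's inequality and a union bound give $N(v^*-m^*)\le C(\log n/k)^{1/2}\le Cr_n$.

Let $\bar\nu_z=\nu_z+(\eps k)^{-1}\sum_{i:Z_i=z,A_i=1}\delta_{Y_i}$. Every difference $\chi=p-p'$ satisfies $|\chi_z|\le\bar\nu_z$. Condition on the assignments and the treated units of the reference sample, which fixes $\bar\nu_1$. The control units remain independent and identically distributed, and there are $j\ge\eps k/2$ of them except with probability $C/n$. Consider the functions
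\[
(A,Y)\mapsto A\Big\{\int h(y,Y)\,\rmd\chi_1(y)-u\Big\},\qquad|\chi_1|\le\bar\nu_1,\quad0\le u\le2/\eps .
\]
They are linear functionals of bounded norm, applied to bounded vectors in the Hilbert space $L_2(\bar\nu_1)\oplus\mathbb R$. Hence $\mathcal R_j\le Cj^{-1/2}$. Use the loss $(\cdot)_+^2$. At $u=N(\chi)$ the empirical loss is zero, for both $\chi$ and $-\chi$. Since $\eps\nu_0\le\Pb(A=1,Y\in\cdot\mid Z=0)$ and $k^{-1}\log^3n\le r_n^2$, the cited theorem and its counterpart for the other arm give
\begin{equation}\label{eq:tr}
\big\|\{|H\chi|-N(\chi)\}_+\big\|_\nu\le Cr_n\qquad\text{for all such }\chi .
\end{equation}

The numerators of $\tau(p)$ and $\tau(p')$ differ by $\ip{p+p'}{H\chi}/2$. Each of $p,p'$ has mass at most $1/\eps$ in each arm, and is the sum of a part supported on $\cY_k$ and a part dominated by $\nu$. By \eqref{eq:tr}, the numerators differ by at most $2N/\eps+Cr_n$. The denominators differ by at most $2N/\eps$ and are at least $\eps^2/4$. As $|\tau|\le1$, this gives (a). It follows that $|f^p-f^{p'}|\le C(|H\chi|+N+r_n)$ pointwise, and \eqref{eq:tr} gives (b).
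\end{proof}

From now on we work on the events of Lemmas~\ref{lem:dev} and~\ref{lem:tr}.

\section{Proofs of Theorem~\ref{thm:rate} and Remark~\ref{rem:finite}}

For $v\in\cV$, $m\in\cK$ and $\|f\|_\cD\le8/\eps$, Lemma~\ref{lem:tr}(a) and the choice $L=20\eps^{-3}$ give
\begin{equation}\label{eq:lip}
\tau(v)+\ip{m-v}f\le\tau(m)+(L-2)N(v-m)+Cr_n .
\end{equation}
For $L'\le L$ and $\kappa\ge0$, the finite-dimensional minimax theorem gives
\begin{equation}\label{eq:mm}
\begin{split}
&\min_{\|g\|_\cD\le L'}\{\Psi(f+g)-\ip v{f+g}+\kappa\|g\|_\cD\}\\
&\qquad=\max_{m\in\cK}\big[\ip{m-v}f-L'\{N(v-m)-\kappa\}_+\big].
\end{split}
\end{equation}
By Lemmas~\ref{lem:bias} and~\ref{lem:dev}, $P_n\phi_f\le\Psi(f)+R+C(r_n+\Pi)$ on $\cF$. Apply \eqref{eq:mm} with $f=f^v$, $L'=L$ and $\kappa=0$, and then \eqref{eq:lip}. For every $v\in\cV$,
\begin{equation}\label{eq:up}
\min_{\|g\|_\cD\le L}J(v,f^v+g)\le\max_{m\in\cK}\{\tau(m)-N(v-m)\}+R+C(r_n+\Pi).
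\end{equation}
This proves the upper bound. Next, $R_f\ge0$ and $\Psi(f)\ge\ip{m^*}f$, so for every $f\in\cF$,
\begin{equation}\label{eq:low}
J(v^*,f)\ge\tau(v^*)+\ip{m^*-v^*}f+(P_n-P)\phi_f-C\Pi .
\end{equation}
By Lemmas~\ref{lem:dev} and~\ref{lem:tr}, the right side is at least $\tau_U-C(r_n+\Pi)$. This proves the lower bound. The bound on $R$ follows from Lemma~\ref{lem:bias}, since $\cT$ is bounded. \qed

For Remark~\ref{rem:finite}, use $R_f\le2\E\sup_t|\widetilde\Lambda_X(f,t)-\Lambda_X(f,t)|$. The simulation contributes $Cn^{-1/2}$ for each $f$. At a covariate value $x$, symmetrization, contraction and $|\cD|\le8n^2$ bound the expected error of the empirical kernels, uniformly in $(f,t)$, by $C[\log n/\{n\Pb(X=x)\}]^{1/2}$. Averaging over $x$ and applying the Cauchy--Schwarz inequality gives the claim.

\section{Proof of Theorem~\ref{thm:valid}}

The second statement follows from Theorem~\ref{thm:rate}, because $\widehat U\le\widehat\tau_U+C\delta_n$. In proving the first, all $O_p$ terms come from moment bounds that depend only on $\eps$, and so are uniform.

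We first show that $v^*\in\cV'$ with probability tending to one. We have $k^{-1}\sum_i|\omega_i-\widehat\omega_i|=O_p(n^{-1/4})$, which gives the first constraint in \eqref{eq:bal}. For any fixed threshold function $t$ with values in $\cT$, Chebyshev's inequality gives
\begin{equation}\label{eq:imb}
I(v^*,t)=\E\{(t_1+t_0)(e_{w^*}-\ell)\}+O_p(n^{-1/4}),
\end{equation}
and the expectation is nonpositive. The simulated outcomes of reference units lie in $\cY_k$. So Lemmas~\ref{lem:dual}(a) and~\ref{lem:tr}(b) imply
\begin{equation}\label{eq:thr}
\max_{i\le k}|\widehat t_{f^v}(X_i)-\widehat t_{f^*}(X_i)|\le C\{N(v-m^*)+r_n\}\qquad(v\in\cV).
\end{equation}
Taking $v=v^*$ and $t=\widehat t_{f^*}$ gives the second constraint.

Next let $\chi=m^*-v^*$. The masses of $v^*$ exceed $\eps/2$, and direct expansion gives
\[
\tau_U-\tau(v^*)=\frac{e_1(v^*)e_0(v^*)\ip\chi{f^{v^*}}+\iint\{h-\tau(v^*)\}\,\rmd\chi_1\rmd\chi_0}{e_1(m^*)e_0(m^*)} .
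\]
Both $\chi_z(\cY)$ and $\ip\chi{f^{v^*}}$ are $O(r_n)$. Moreover, $\chi$ is an average of $k$ independent centered pairs of measures. Hence $\iint h\,\rmd\chi_1\rmd\chi_0$ is a bounded degenerate V-statistic of order two, and is $O_p(1/k)$. Therefore
\begin{equation}\label{eq:second}
\tau(v^*)+\ip{m^*-v^*}{f^{v^*}}=\tau_U+O_p(r_n^2).
\end{equation}
Put $f=f^{v^*}+g$ in \eqref{eq:low}. By Lemmas~\ref{lem:dev} and~\ref{lem:tr}, the terms involving $g$ are at least $-Cr_n(\|g\|_\cD+1/n)$. Since $\delta_n\ge Cr_n$ for large $n$,
\begin{equation}\label{eq:Xi}
\Xi(v^*)\ge\tau_U+(P_n-P)\phi_{f^{v^*}}-C\Pi-O_p(r_n^2).
\end{equation}

Given the reference sample, $\phi_{f^{v^*}}$ is a single bounded function. If its standard deviation $\sigma$ is at most $\log^{-2}n$, Chebyshev's inequality shows that the term $n^{-1/2}/\log n$ in $\widehat U$ exceeds both random errors in \eqref{eq:Xi} together, with probability tending to one. Otherwise $\widehat\sigma(f^{v^*})/\sigma\to1$ in probability, and the Berry--Esseen error is at most $Cn^{-1/2}\log^2n$. In both cases the stated coverage follows. \qed

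\section{Proof of Theorem~\ref{thm:eff}}

Constants may now depend on $c$. Let $\epsilon_n=\|\Delta\|_2+r_n^{2/3}$, so that $\delta_n\le\epsilon_n=o(n^{-1/4})$ for large $n$. Since $m^*$ maximizes $\tau$ over the convex set $\cK$, we have $\Psi(f^*)=\ip{m^*}{f^*}=0$, and hence $P\varphi=0$. Both terms of \eqref{eq:slack} vanish at $(w^*,f^*,t^*)$. With Assumption~\ref{a3}(b), this gives $w_z^*=1(f_z^*>t_z^*)$ almost everywhere and $\E\{(t_1^*+t_0^*)(e_{w^*}-\ell)\}=0$.

\begin{lemma}[\emph{Stability of thresholds}]\label{lem:stab}
Suppose $\|f\|_\infty\le B$ and $|f-f^*|\le u+\zeta$, where $u$ is a constant and $\|\zeta\|_\nu\le Cr_n$. Then
\[
\|\widehat t_f-t^*\|_2+\|t_f-t^*\|_2\le C(u+\epsilon_n),\qquad R_f\le C\epsilon_n(u+\epsilon_n).
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $\bar\zeta^2=\sum_z\int\zeta_z^2\,\rmd\nu_z(\cdot\mid x)$. For $|t-t^*|\le c$ and any $\beta>0$, Assumption~\ref{a3}(b) and Markov's inequality bound each partial derivative of $\widetilde\Lambda_x(f,t)-\Lambda_x(f^*,t)$ in $t$ by
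\[
2\Delta_f+(u+\beta)/c+\bar\zeta^2/\beta^2 .
\]
Optimizing over $\beta$ gives the bound $C\Omega$, where $\Omega=\Delta_f+u+\bar\zeta^{2/3}$. Let $t'$ be the point on the segment from $t^*$ to $\widehat t_f$ at distance $\min(c,|\widehat t_f-t^*|)$ from $t^*$. By convexity, $\widetilde\Lambda_x(f,t')\le\widetilde\Lambda_x(f,t^*)$. Assumption~\ref{a3}(c) then gives $c|t'-t^*|^2\le C\Omega|t'-t^*|$. As $\cT$ is bounded, $|\widehat t_f-t^*|\le C\Omega$. The same argument applies to $t_f$. Finally, $\|\bar\zeta^{2/3}\|_2\le\|\zeta\|_\nu^{2/3}$, and Lemma~\ref{lem:bias} completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $v$ attain the maximum defining $\widehat U$. We show that $v$ is close to $v^*$, first in the seminorm $N$ and then in total variation, and then bound $\Xi(v)$.

\emph{Step 1: closeness in $N$.} With probability tending to one, $v^*\in\cV'$, and hence $\Xi(v)\ge\Xi(v^*)-Cn^{-1/2}\ge\tau_U-C\epsilon_n$. By \eqref{eq:up} and Assumption~\ref{a3}(a), some $m\in\cK$ satisfies $N(v-m)+c\|m-m^*\|_1^2\le C\epsilon_n$. Thus $N(v-m^*)\le Cn^{-1/8}$.

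\emph{Step 2: closeness in total variation.} Let $\Gamma_i=f^*_{Z_i}(Y_i)-t^*_{Z_i}(X_i)$ for eligible units, and $\Gamma_i=0$ otherwise. Then $v^*(i)=\omega_i1(\Gamma_i>0)$, and
\[
\frac1k\sum_i\{v^*(i)-v(i)\}\Gamma_i=\ip{v^*-v}{f^*}+I(v,t^*)-I(v^*,t^*).
\]
On $\cY_k$ we may replace $f^*$ by $f^{v^*}$ at cost $Cr_n$, so the first term is $O(n^{-1/8})$ by Step~1. The second is at most $O_p(n^{-1/8})$, by \eqref{eq:bal}, \eqref{eq:thr} and Lemma~\ref{lem:stab} applied to $f^*$. The third is $O_p(n^{-1/4})$ by \eqref{eq:imb}.

Put $v'(i)=\min\{v(i),\omega_i\}$. By \eqref{eq:bal}, $k^{-1}\sum_i|v(i)-v'(i)|=O_p(n^{-1/8})$. Each $v^*(i)-v'(i)$ has the sign of $\Gamma_i$, so $k^{-1}\sum_i|v^*(i)-v'(i)||\Gamma_i|=O_p(n^{-1/8})$. Split this sum according to whether $|\Gamma_i|\le n^{-1/16}$, and use Assumption~\ref{a3}(b). This gives
\[
\rho:=\|v-v^*\|_1=O_p(n^{-1/16}).
\]

\emph{Step 3: an upper bound on $\Xi(v)$.} For pairs $p,p'$ with masses above $\eps/2$, let $\bar f^{p,p'}=\int_0^1f^{p+\lambda(p'-p)}\rmd\lambda$. Then $\tau(p')-\tau(p)=\ip{p'-p}{\bar f^{p,p'}}$. Put $f^\circ=\bar f^{v^*,v}$. By \eqref{eq:grad}, $f^\circ$ is within $C\rho$ of both $f^v$ and $f^{v^*}$ in $\|\cdot\|_\cD$. So every $f=f^\circ+g$ with $\|g\|_\cD\le L-1$ is admissible in the minimum defining $\Xi(v)$. By Lemmas~\ref{lem:tr}(b) and~\ref{lem:stab}, such an $f$ satisfies
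\[
R_f\le C\epsilon_n\{N(v-m^*)+\|g\|_\cD+\epsilon_n\}.
\]
The quantities $\delta_n\rho$, $\Pi$ and $\epsilon_n^2$ are all $o_p(n^{-1/2})$. Write $N_m=N(v-m)$ and $d_m=\|m-m^*\|_1$, so that $N(v-m^*)\le N_m+d_m$. Lemmas~\ref{lem:bias} and~\ref{lem:dev} and identity \eqref{eq:mm} give, for a constant $C_1$,
\begin{gather*}
\Xi(v)\le(P_n-P)\phi_{f^{v^*}}+\max_{m\in\cK}E(m)+o_p(n^{-1/2}),\\
E(m)=\tau(v)+\ip{m-v}{f^\circ}-(L-1)(N_m-C_1\epsilon_n)_++C_1\epsilon_n(N_m+d_m).
\end{gather*}
By \eqref{eq:lip}, $E(m)\le\tau_U-N_m+C_2\epsilon_n$ for a constant $C_2$. It therefore remains to consider $m$ with $N_m\le C_2\epsilon_n$. By the definition of $f^\circ$,
\[
\tau(v)+\ip{m-v}{f^\circ}=\{\tau(v^*)+\ip{m^*-v^*}{f^\circ}\}+\ip{m-m^*}{f^\circ}.
\]
By \eqref{eq:second}, the term in braces is $\tau_U+O_p(r_n^2+r_n\rho)$. The last term equals $\tau(m)-\tau_U+\ip{m-m^*}{f^\circ-\bar f^{m^*,m}}$. Integrating Lemma~\ref{lem:tr}(b) along the two segments gives $|f^\circ-\bar f^{m^*,m}|\le C\epsilon_n+\zeta$ with $\|\zeta\|_\nu\le Cr_n$. Since $|m_z-m_z^*|\le\nu_z$, the Cauchy--Schwarz inequality and Assumption~\ref{a3}(a) yield
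\[
E(m)\le\tau_U-cd_m^2+C\epsilon_nd_m+Cr_nd_m^{1/2}+o_p(n^{-1/2}).
\]
The terms involving $d_m$ sum to at most $C(\epsilon_n^2+r_n^{4/3})=o(n^{-1/2})$. Hence
\[
\Xi(v)\le\tau_U+(P_n-P)\phi_{f^{v^*}}+o_p(n^{-1/2}).
\]

\emph{Step 4: conclusion.} Inequality \eqref{eq:Xi} is the matching lower bound for $\Xi(v^*)$, and $|\widehat\sigma(f^v)-\widehat\sigma(f^{v^*})|\le C\rho$. Lemmas~\ref{lem:bias}, \ref{lem:tr}(b) and~\ref{lem:stab} give $\|\phi_{f^{v^*}}-\varphi\|_2\to0$ in probability. Conditioning on the reference sample, we obtain $(P_n-P)\phi_{f^{v^*}}=P_n\varphi+o_p(n^{-1/2})$ and $\widehat\sigma(f^{v^*})\to\|\varphi\|_2$ in probability.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\rmd P_\theta=(1+\theta\varsigma)\,\rmd P$, where $\varsigma$ is bounded with mean zero, and mark objects under $P_\theta$ by $\theta$. The kernels change by $O(|\theta|)$ in total variation, uniformly in $x$. The proof of Lemma~\ref{lem:stab}, with $\zeta=0$, shows that $t_f$ and $t_f^\theta$ are within $C(|\theta|+\|f-f^*\|_\infty)$ of $t^*$.

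Let $G(f,t)=\E_\theta\Lambda^\theta_X(f,t)-\E\Lambda_X(f,t)$. It is $C|\theta|$-Lipschitz in $(f,t)$ for the supremum norm, and $G(f,t_f^\theta)\le\Psi_\theta(f)-\Psi(f)\le G(f,t_f)$. At the fixed pair $(f^*,t^*)$, the functional $\E\Lambda_X(f^*,t^*)$ is a sum of ordinary counterfactual means and a covariate mean, with influence function $\varphi$. So $G(f^*,t^*)=\theta\beta+O(\theta^2)$, where $\beta=P(\varphi\varsigma)$. It follows that
\[
|\Psi_\theta(f^*+g)-\Psi(f^*+g)-\theta\beta|\le C|\theta|(|\theta|+\|g\|_\infty)\qquad(\|g\|_\infty\le L).
\]
Let $m\in\cK_\theta$, so that $\ip m{f^*+g}\le\Psi_\theta(f^*+g)$. The minimax theorem over $g$ and the weakly compact set $\cK$ produces $m'\in\cK$ with
\[
\ip{m-m'}{f^*}+L(\|m-m'\|_1-C|\theta|)_+\le\theta\beta+C\theta^2 .
\]
As $\|f^*\|_\infty\le L-1$, this forces $\|m-m'\|_1\le C|\theta|$. Taylor expansion and Assumption~\ref{a3}(a) now give
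\[
\tau(m)\le\tau(m')+\theta\beta+C|\theta|(|\theta|+\|m'-m^*\|_1)\le\tau_U+\theta\beta+C\theta^2 .
\]
Exchanging $P$ and $P_\theta$ and starting from $m^*$ produces $m'\in\cK_\theta$ with $\|m'-m^*\|_1\le C|\theta|$ and $\ip{m'-m^*}{f^*}\ge\theta\beta-C\theta^2$. Hence $\tau_U(P_\theta)=\tau_U+\theta\beta+O(\theta^2)$. Bounded scores are dense in the nonparametric tangent space, so $\varphi$ is the efficient influence function.
\end{proof}

\section{Proofs of Theorems~\ref{thm:log} and~\ref{thm:hard}}

In both constructions $a_1=a_0=2/3$ and $\ell=1/3$. Under monotonicity, the stratum is therefore an arbitrary half of the eligible units, chosen separately in each arm and at each $x$.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $M=\lceil n^{1/4}\rceil$, $\gamma=1/(8M)$ and $\theta=(\log n/n)^{1/2}/4$. For large $n$, $\theta\le\gamma$. Let $X$ be uniform on $\{\pm1\}^M$. The eligible control outcome $W$ is uniform on $\{\pm1\}^M$, independently of $X$. Under $P^0$, given $X=x$, the eligible treated outcome equals a symbol $\top$ with probability $1/2-\gamma$, a symbol $\bot$ with probability $1/4+\gamma$, and each pair $(j,x_j)$, $j\le M$, with probability $2\gamma$. Set
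\[
h(\top,W)=1,\qquad h(\bot,W)=0,\qquad h\{(j,u),W\}=uW_j .
\]

Suppose the selected controls have mean vector $\mu$. The best treated selection keeps all of $\top$ and mass $\gamma$ from the best remaining value. This gives
\[
\tau=1-2\gamma+2\gamma\,\E\max_j(X_j\mu_j)_+ .
\]
By symmetry, assume $\mu_1\ge\dots\ge\mu_M\ge0$. The expectation is then $\sum_j2^{-j}\mu_j$, which is the mean of $V=\sum_j2^{-j}W_j$ among the selected controls. These have density at most $2$, and $V$ has the sign of $W_1$. So the mean is at most $2\E V_+=\E(W_1V)=1/2$. Hence $\tau_U(P^0)\le1-\gamma$.

Obtain $P^j$ by moving probability $\theta x_j$ from $\top$ to $\bot$. Select the controls with $W_j=1$. When $x_j=1$, the treated half can be filled with $\top$ and $(j,1)$, giving value $1$. When $x_j=-1$, it can be filled with $\top$ and $\bot$, giving value $1-2\gamma+2\theta$. Thus $\tau_U(P^j)\ge\tau_U(P^0)+\theta$.

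The likelihood ratio is $\rmd P^j/\rmd P^0=1+\theta X_j\kappa$, where
\[
\kappa=ZA\Big\{\frac{1(Y=\bot)}{1/4+\gamma}-\frac{1(Y=\top)}{1/2-\gamma}\Big\}.
\]
Under $P^0$, $\E(\kappa\mid X)=0$, and $\E(\kappa^2\mid X)$ is a constant less than $3$. The $M$ perturbations are therefore orthogonal. The chi-squared divergence of the uniform mixture of the $n$-fold products of $P^1,\dots,P^M$ from that of $P^0$ is at most $\exp(3n\theta^2)/M\le n^{-1/16}$. The event $\{U\ge\tau_U(P^0)+\theta\}$ has probability at least $1-\alpha$ under the mixture, and so at least $1-\alpha-o(1)$ under $P^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the maximum cut problem for simple graphs, which is NP-hard (Garey et al., 1976). Take a graph with vertices $1,\dots,q$ and $p\ge1$ edges.

Encode a \emph{point} $u\in(0,q+1)$ by the treated outcome $(u/(q+2),-u)$. Encode an \emph{interval} $(a,b)\subset(0,q+1)$ by the control outcome $(1+a/(q+2),-b)$. Under the rule of Example~\ref{ex:win}, the point wins exactly when $a\le u<b$. We also use four special outcomes, with second coordinate $0$: \emph{hopeless} and \emph{strong} treated outcomes, with first coordinates $-20$ and $10$, and \emph{weak} and \emph{unbeatable} control outcomes, with first coordinates $-10$ and $20$.

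With probability $1/2$, $X$ is uniform on $q$ vertex cells. Otherwise it is uniform on $4p$ edge cells. In every cell, the eligible outcome in each arm is equally likely to take either of two values.
\begin{itemize}
\item In the cell of vertex $i$, the treated values are the points $i\pm1/4$. The control values are weak and unbeatable.
\item Each edge $i<j$ has four cells, in which the treated values are strong and hopeless. In two of them, the control values are the intervals $(i,j)$ and $(i-1/2,j-1/2)$. In the third, both are $(i-1/2,i)$. In the fourth, both are $(j,j+1/2)$.
\end{itemize}

First let $e\equiv1/3$. It is optimal to keep the strong and weak outcomes. Then $\tau=3/4+\tau'/4$, where $\tau'$ is the win probability of the selected points against the selected intervals. Let $y_i\in[0,1]$ be the probability that vertex $i$ selects $i+1/4$. The four intervals listed for the edge $i<j$ contain, in expectation,
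\[
j-i+y_i-y_j,\qquad j-i,\qquad1-y_i,\qquad y_j
\]
selected points. With the best choices, the four cells of that edge contribute
\[
2\{j-i+(y_i-y_j)_+\}+1-y_i+y_j=2(j-i)+1+|y_i-y_j|.
\]
By convexity, the maximum of $\sum_{\rm edges}|y_i-y_j|$ over $[0,1]^q$ is the size of a maximum cut. Hence
\begin{equation}\label{eq:cut}
\tau_U=\frac34+\frac{\sum_{\rm edges}\{2(j-i)+1\}+\mathrm{maxcut}}{16pq}.
\end{equation}

Without monotonicity, $e(x)$ may exceed $1/3$, but \eqref{eq:cut} still holds. It remains optimal to keep all strong and weak outcomes. Rescale so that the minimal stratum has mass one, and let $u$ and $u'$ be the extra masses in vertex cells and edge cells. Extra controls in vertex cells are unbeatable, and extra treated units in edge cells are hopeless. Deleting all extra mass thus removes at most $(1+u)(1+u')-1$ from the numerator. It leaves a minimal selection, with some value $\tau_0\ge3/4$. Therefore
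\[
\tau\le\frac{\tau_0+u+u'+uu'}{(1+u+u')^2}\le\tau_0 .
\]

Finally, choose $n$ polynomial in $pq$ with $Cn^{-\beta}<1/(32pq)$. Simulate $n$ observations from $P$, run the algorithm, and round using \eqref{eq:cut}. This computes the maximum cut in randomized polynomial time.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bw} Bei, X. and Wu, W. (2026). The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem{bk} Bender, I. and Krauthgamer, R. (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\bibitem{bu} Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statistics in Medicine} 29.
\bibitem{chl} Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.
\bibitem{cl} Chen, X. and Li, F. (2024). Principal stratification with U-statistics under principal ignorability. arXiv:2403.08927.
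\bibitem{dg} Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118.
\bibitem{dgk} Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120.
\bibitem{du} Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association} 119.
\bibitem{fr} Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58.
\bibitem{gjs} Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science} 1.
\bibitem{hm} Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63.
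\bibitem{im} Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with ``truncation-by-death''. \emph{Statistics \& Probability Letters} 78.
\bibitem{jls} Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem{jyd} Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. \emph{Journal of the Royal Statistical Society, Series B} 84.
\bibitem{le} Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76.
\bibitem{ma} Mao, L. (2024). Wilcoxon--Mann--Whitney statistics in randomized trials with non-compliance. \emph{Electronic Journal of Statistics} 18.
\bibitem{pi} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
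\bibitem{po} Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: A new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{European Heart Journal} 33.
\bibitem{ru} Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2.
\bibitem{se} Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}.
\bibitem{skk} Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\bibitem{si} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\bibitem{sst} Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
\bibitem{zr} Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28.
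\end{thebibliography}

\end{document}
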